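# Closing the Reversal Gap: How Training Aligns Forward and Reverse Attention in Masked Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models (MDMs) trained on "$A$ is $B$" can often complete "$B$ is [**M**]". The existing theory bounds the expected correlation of forward and reverse attention scores below by an average of cosines over all rotary frequencies. It assumes a Gaussian query, a special key covariance and equal distances, and guarantees about $0.34$ at distances up to $50$. We instead analyze the queries and keys that training produces in a one-layer softmax model. From almost every initialization, gradient flow with weight decay moves them into the slowest rotary plane, provided that the data vary in position and satisfy a nonresonance condition. The average of cosines is then replaced by the cosine of the slowest frequency $\theta_*$. At all pairs of distances up to the prompt length $L$, each token's two scores agree within a factor $1+O(L^2\theta_*^2)$, and their correlation over the vocabulary is $1-O(L^4\theta_*^4)$. For padded data these estimates need no nonresonance condition. We also extend the earlier inequality to arbitrary queries and unequal distances.

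## 1 Introduction

An autoregressive language model that has learned "$A$ is $B$" often cannot answer the reversed question. This is the *reversal curse* (Berglund et al., 2024). Models trained by random masking suffer from it much less (Kitouni et al., 2024), although their training data contain "[**M**] is $B$" and never "$B$ is [**M**]".

The paper *Breaking the Reversal Curse: How Masked Diffusion Models Achieve Reverse Inference*, cited below as [BRC], attributes the transfer to attention. Its main theorem bounds the expected correlation between the scores that [**M**] gives to $B$ in these two prompts. The theorem represents the effect of training by a statistical hypothesis. It does not show that the hypothesis holds, and it does not compare the sizes of the two scores.

We therefore ask: *how close are the two scores in a model that has actually been trained?* In a one-layer model, the answer depends on whether some token appears at more than one offset from the mask. If none does, the bound of [BRC] is exactly the expected ratio of the scores. If one does, the rotary planes compete during training, and in the absence of resonance the slowest plane wins.

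We prove three things.

- **Trained scores nearly coincide.** Theorem 3.2 needs no Gaussian query, covariance hypothesis or equality of distances. It holds almost surely and token by token. On the synthetic data of [BRC], it gives correlation at least $1-3\cdot10^{-7}$.
- **The earlier bound extends and improves.** Theorem 3.4 contains the theorem of [BRC] and covers unequal distances in closed form. With a query in the slowest plane, its value is at least $0.9999$ throughout the range where the best reported guarantee is $0.337$.
- **Weight decay is not the only cause.** Theorem 3.5 gives a finite-time estimate on the query without it.

## 2 Preliminaries

### 2.1 Masked Diffusion Models and Rotary Attention

**Training Objective.** An MDM draws $t$ uniformly from $[0,1]$ and masks tokens independently with probability $t$. Its loss is the cross-entropy of the masked tokens, weighted by $1/t$.

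**Self-Attention.** Let the head dimension be $D=2m$. Rotary position embedding (RoPE; Su et al., 2024) has frequencies
$$\pi\ge\theta_1>\dots>\theta_m=\theta_*>0.$$
The standard choice is $\theta_j=10000^{-2(j-1)/D}$. The matrix $R(x)$ rotates the $j$-th coordinate plane by $x\theta_j$. If $q$ is the query of [**M**] and $k_a$ is the key of token $a$, the score of $a$ at offset $x$ is
$$S_a(x)=q^\top R(x)k_a .$$
The forward and reverse scores are $S_{\rm fwd}=S_a(\Delta_1)$ and $S_{\rm rev}=S_a(-\Delta_2)$.

Write $q_j$ for the component of $q$ in plane $j$. For $q\ne0$, define
$$w_j=\frac{|q_j|^2}{\|q\|^2},\qquad K_q(y)=\frac{q^\top R(y)q}{\|q\|^2}=\sum_jw_j\cos(y\theta_j).$$

### 2.2 The Correlation Bound and Earlier Work

The earlier analysis treats the key as random and assumes the following.

**(H)** Given $q$, the key covariance is block diagonal, with $2\times2$ blocks of equal trace. Each nonzero $q_j$ is an eigenvector of its block for the larger eigenvalue.

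For isotropic Gaussian $q$ and $\Delta_1=\Delta_2=\Delta$, Theorem 4.1 of [BRC] gives
$$\mathbb E_q\big[\operatorname{Corr}(S_{\rm fwd},S_{\rm rev}\mid q)\big]\ \ge\ \frac1D\operatorname{Tr}R(2\Delta).\tag{1}$$
The ordering of the eigenvalues is used in that proof and is made explicit by Jeon et al. (2026). For $\Delta\le50$, [BRC] estimates the bound at $0.435$ by an integral approximation. Jeon et al. report a minimum of $0.337$ over $D\in\{64,128,256\}$.

Jeon et al. (2026) is the closest later work. It treats unequal distances numerically, gives weaker conditions for positive covariance, and studies transfer through shared value weights. It describes (H) as an idealization that has not been established for trained models.

Low rotary frequencies are known empirically to carry semantic attention (Barbero et al., 2024). Wu et al. (2026) relate frequency usage to the dependency structure of the data. Singh et al. (2026) use a kernel of the form $K_q$ for positional retrieval, under an assumption on the trained weights.

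Two ideas in our proof come from elsewhere. Factorized models favor sparsity in the frequency domain (Gunasekar et al., 2018). Second-order stationarity of a factorized group lasso implies the lasso optimality conditions (Poon and Peyré, 2021), and Lemma B.1 is a version of this fact. Our contribution is to determine which rotary planes softmax training selects, and what this implies for reversal.

## 3 Why Training Aligns the Two Scores

**Setup: One-Layer Encoder.** Each token is an *entity* or a *background token*. There are $F$ background tokens, including [**M**], relation words and padding. A prompt $s$ has length at most $L$ and contains exactly one entity $B$. It also contains a designated mask, whose position is offset $0$. Each entity has a fixed answer $A(B)$ among $n\ge2$ outputs. The training set is finite and contains every token. Its weights $\pi_s>0$ are arbitrary and sum to one.

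We train $q$, all keys $k_a$, and a value vector $Y_B\in\mathbb R^n$ for each entity. Training $q$ and $k_a$ is equivalent to training $W_Q$ and $W_K$ on fixed orthonormal embeddings. As in Zhu et al. (2024) and Jeon et al. (2026), $Y$ merges the value and output maps. Background tokens compete for attention, but we fix their values at zero.

Let $\alpha_s(x)$ be the softmax of the scores in $s$, scaled by $1/\sqrt D$, and let $\alpha_s$ be the weight on the entity. We run gradient flow on
$$J=\sum_s\pi_s\ell_s+\frac\lambda2\Big(\|q\|^2+\sum_a\|k_a\|^2+\|Y\|^2\Big),\qquad \ell_s=-\log\operatorname{softmax}(\alpha_sY_B)_{A(B)}.\tag{2}$$

This includes the MDM loss for a one-to-one relation when masking is applied to the two entities of each sentence. Each pattern with one masked entity has weight $1/2$. The pattern with both masked contributes a constant.

Throughout, $L\theta_*\le1/2$. The threshold $\lambda_0>0$ below depends only on the data, $n$ and $D$ (Lemma B.3).

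### 3.1 Fixed Offsets Give Only the Trace

Call a positive integer $y$ a *gap* if some token occurs at two offsets that differ by $y$, in the same prompt or in different prompts. Training only on prompts "[**M**] is $B$" produces no gap.

**Proposition 3.1.** *Suppose that there is no gap and $0<\lambda<\lambda_0$. Initialize the query and keys as independent centered isotropic Gaussians, and $Y$ independently with a density. For an entity trained at offset $\Delta_1$, the limit of gradient flow satisfies*
$$\mathbb E\left[\frac{S_{\rm rev}}{S_{\rm fwd}}\right]=\frac1D\operatorname{Tr}R(\Delta_1+\Delta_2)\qquad\text{for every }\Delta_2.$$

The quantity in (1) thus describes data that give training no reason to prefer one plane.

### 3.2 Varying Offsets Select the Slowest Plane

We consider three kinds of data.

- The data are **nonresonant** if there is a gap, and $\cos(y\theta_j)<\cos(y\theta_*)$ for every gap $y$ and every $j<m$.
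- The data are **padded** if all prompts have length $L\ge10$ and one background token, written $0$, fills at least $4/5$ of each. The synthetic data of [BRC] are padded, with $F=2$.
- The data follow a **single sentence** if they come from masking either entity in "$A\,v_1\cdots v_{\Delta-1}\,B$". Here $\Delta\ge2$, the $v_i$ are fixed distinct words, and the sets of left and right entities are disjoint.

**Theorem 3.2.** *Let $0<\lambda<\lambda_0$. For Lebesgue-almost every initialization, gradient flow on $J$ converges to a point with $q\neq0$ and the following properties.*

*(a) For nonresonant data, the query and all keys lie in the slowest plane. Hence $K_q(y)=\cos(y\theta_*)$. In this case put $\eta=2(L\theta_*)^2$.*

*(b) For padded data, put $\eta=200F(F+1)(L\theta_*)^2$ and suppose $\eta\le1/2$. Then $K_q(y)\ge1-\eta$ for $|y|\le2L$, whatever the other frequencies are. The conclusion of (a), with its smaller $\eta$, holds if in addition*
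$$2\eta\log(4FL/\lambda^2)<\log(5/\eta).\tag{3}$$

*In cases (a) and (b), every token and all $1\le\Delta_1,\Delta_2\le L$ satisfy*
$$1-\eta\ \le\ \frac{S_{\rm rev}}{S_{\rm fwd}}\ \le\ \frac1{1-\eta}.\tag{4}$$
*For a token drawn from any distribution, put $\chi=\mathbb E[S_{\rm fwd}^2]/\operatorname{Var}(S_{\rm fwd})$. If $4\chi\eta^2<1$, then*
$$\operatorname{Corr}(S_{\rm fwd},S_{\rm rev})\ \ge\ 1-4\chi\eta^2.\tag{5}$$
*Moreover, $\chi\le1/p$ if entities and background tokens each have total probability at least $p$.*

*(c) For a single sentence, take $\Delta_1=\Delta_2=\Delta$. Every right entity $B$ satisfies*
$$S_{\rm rev}=K_q(2\Delta)\,S_{\rm fwd},\qquad K_q(2\Delta)\ge\cos(2\Delta\theta_*).$$
*The correlation over these entities is therefore exactly $1$ whenever it is defined.*

The bounds (4) and (5) contain no factor that grows as $\lambda\to0$, and $\eta$ does not depend on the number of facts. The proof, in Appendices B.1–B.3, applies to every stationary point with positive semidefinite Hessian, so it covers all local minima.

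**Numerical Values.** Use the standard frequencies. For $D\ge64$ and $\Delta\le50$, the ratio in (c) exceeds $0.9999$.

For the synthetic data of [BRC], take $D=256$, $10\le L\le40$ and $10^{-20}\le\lambda<10^{-4}$. Only the slowest plane survives, and $\eta<4\cdot10^{-5}$. For a token at a uniformly random position of a training prompt, (5) is at least $1-3\cdot10^{-7}$. Appendix B.4 checks these values.

**Sharpness.** In case (a), an entity trained only at offset $\Delta_1$ has ratio exactly $\cos((\Delta_1+\Delta_2)\theta_*)$. Data whose only gap is $1$ are always nonresonant. Taking $\Delta_1=\Delta_2=L-1$ shows that the constant $2$ in (a) is asymptotically optimal.

Some protection against resonance is necessary. For "$A$ is $B$" with $\theta_1=\pi$, equation (12) and Lemma B.1 force $q$ into the first plane. Then $S_{\rm rev}=-S_{\rm fwd}$ at $(\Delta_1,\Delta_2)=(2,1)$.

**From Scores to Predictions.** Since the theorem controls the competing tokens too, it also controls the softmax.

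**Corollary 3.3.** *In case (a) or (b), let $s'$ be any rearrangement of a training prompt $s$, such as its reversal. Then*
$$L^{-\eta}\le\frac{\alpha_{s'}}{\alpha_s}\le L^{\eta},\qquad|\ell_{s'}-\ell_s|\le\eta\log L\,\log n .$$

Proposition 3.1 and part (c) also identify a role for the any-order objective. Masking each entity of "$A$ is $B$" in turn puts "is" at offsets $+1$ and $-1$. This one gap replaces the trace by the slowest cosine, although no reversed sentence is ever seen.

### 3.3 Unequal Distances under the Covariance Hypothesis

We next bound the same conditional correlation as in (1). Put
$$c_j=\cos((\Delta_1+\Delta_2)\theta_j),\qquad d_j=\cos((\Delta_1-\Delta_2)\theta_j),\qquad d_j^-=\max(0,-d_j),$$
$$K=\sum_jw_jc_j,\qquad N=\sum_jw_jd_j^-,\qquad C=\sum_jw_jc_jd_j^- .$$

**Theorem 3.4.** *Fix any $q\ne0$. Assume (H) and that both scores have positive conditional variance. If $K>N$ or $\Delta_1=\Delta_2$, then*
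$$\operatorname{Corr}(S_{\rm fwd},S_{\rm rev}\mid q)\ \ge\ \frac{K-N}{1-C}.\tag{6}$$
*In particular, if $K_q\ge1-\eta$ on $[-2L,2L]$ and $\eta\le1/2$, the correlation is at least $1-2\eta$ for all $1\le\Delta_1,\Delta_2\le L$.*

At equal distances $N=C=0$, and averaging over a Gaussian query recovers (1). For the trained query of Theorem 3.2(a), the same hypothesis on the keys gives
$$\operatorname{Corr}(S_{\rm fwd},S_{\rm rev}\mid q)\ \ge\ \cos\big((\Delta_1+\Delta_2)\theta_*\big),\tag{7}$$
with equality for isotropic keys. For standard RoPE, $D\ge64$ and distances up to $50$, this exceeds $0.9999$.

### 3.4 Training without Weight Decay

Suppose that the data are padded and $F=1$. This covers prompts in which every non-entity position is masked, and models in which mask and padding share a key. We measure time by the accumulated gradient on the background scores:
$$\tau(T)=\int_0^T\sum_x\Big|\frac{\partial J}{\partial S_0(x)}\Big|\,dt .$$

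**Theorem 3.5.** *In this setting, let $\lambda=0$. Start with zero keys, zero values and any query with $w_m(0)>0$. Then $\tau(T)\to\infty$ and $\sqrt2\,\tau(T)\ge\log(\|q(T)\|/\|q(0)\|)$. Whenever $0<\tau(T)\le1/(10L\theta_*)$,*
$$\frac1{\tau(T)}\int_0^T\max_{|y|\le2L}\big(1-K_{q(t)}(y)\big)\,d\tau(t)\ \le\ \frac{820\,\big(1+\log(1/w_m(0))\big)}{\tau(T)}.$$

For an isotropic Gaussian query, $\mathbb E\log(1/w_m(0))\le1+\log D$. This result is weaker than Theorem 3.2: it is a time average, it controls only the query, and its constant makes it informative only for very small $L\theta_*$.

## 4 Conclusion

In a one-layer MDM, training gives much closer agreement between forward and reverse scores than the Gaussian model predicts. With positional variation, and either nonresonance or padding, the scores, attention weights and losses nearly coincide at all distances up to the prompt length.

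The training results assume one entity per prompt, orthonormal embeddings, zero background values and a loss on entities only. They do not cover deep networks. They also do not cover training that predicts the padding, where word order becomes informative and the sign property of Lemma B.2 can fail.

## A Notations and Expressions

We identify each plane with $\mathbb C$, so that $S_a(x)=\sum_j\operatorname{Re}(\bar q_je^{ix\theta_j}k_{a,j})$. Plane $j$ is *active* if $q_j\neq0$. A *second-order point* is a stationary point with positive semidefinite Hessian. In the table, $\mu$ is a probability measure on offsets.

| Symbol | Meaning |
|---|---|
| $\varepsilon$ | $(L\theta_*)^2$ |
| $\sigma_a$ | $+1$ for entities, $-1$ for background tokens |
| $g_a(x)$ | $-\partial\big(\sum_s\pi_s\ell_s\big)/\partial S_a(x)$ |
| $G_a$, $\mu_a(x)$ | $\sum_x\lvert g_a(x)\rvert$ and $\lvert g_a(x)\rvert/G_a$ |
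| $\gamma_a(\theta)$ | $\sum_xg_a(x)e^{-ix\theta}$ |
| $\Phi(\theta)$ | $\sum_a\lvert\gamma_a(\theta)\rvert^2$ |
| $\phi(x)$, $\phi(\mu)$ | $R(-x)q/\lVert q\rVert$ and $\sum_x\mu(x)\phi(x)$ |
| $V_\mu(\theta)$ | $1-\lvert\sum_x\mu(x)e^{ix\theta}\rvert^2$ |

We use the elementary identities
$$S_a(x)=\|q\|\langle\phi(x),k_a\rangle,\qquad\langle\phi(x),\phi(y)\rangle=K_q(x-y),$$
$$1-\|\phi(\mu)\|^2=\sum_jw_jV_\mu(\theta_j),\qquad V_\mu(\theta)=\min_{c\in\mathbb C}\sum_x\mu(x)|e^{ix\theta}-c|^2.$$

## B Details on Theoretical Results

### B.1 The Limit of Gradient Flow

**Lemma B.1.** *Let $\lambda>0$. At a second-order point, $\Phi(\theta_j)\le\lambda^2$ for every $j$, with equality for active planes. All keys vanish in inactive planes.*

*Proof.* Stationarity in the keys and the query reads
$$\lambda k_{a,j}=\gamma_a(\theta_j)q_j,\qquad\lambda q_j=\sum_a\overline{\gamma_a(\theta_j)}\,k_{a,j}.\tag{8}$$
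Thus $\lambda^2q_j=\Phi(\theta_j)q_j$, which gives equality for active planes.

If $q_j=0$, then all $k_{a,j}=0$. Perturb this plane to $q_j=t$ and $k_{a,j}=t\gamma_a(\theta_j)/\lambda$, with $t$ real. The loss changes by $-t^2\Phi(\theta_j)/\lambda+O(t^4)$, and the penalty by $\frac\lambda2t^2(1+\Phi(\theta_j)/\lambda^2)$. The total coefficient of $t^2$ is $(\lambda^2-\Phi(\theta_j))/(2\lambda)$, which must be nonnegative. ∎

**Lemma B.2.** *Suppose that every $Y_B$ is positive in coordinate $A(B)$ and negative elsewhere. Then $\sigma_ag_a(x)>0$ at every offset where $a$ occurs, and $\sum_BG_B=\sum_fG_f$, where $f$ runs over background tokens. The supposition holds at every stationary point when $\lambda>0$. It also holds at every time $t>0$ when $\lambda=0$ and $Y(0)=0$.*

*Proof.* Let $\mathbf 1_A$ denote a one-hot vector, and put
$$r_s=\mathbf 1_{A(B)}-\operatorname{softmax}(\alpha_sY_B),\qquad\beta_s=\pi_s\alpha_s\langle r_s,Y_B\rangle/\sqrt D.$$
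The vectors $r_s$ and $Y_B$ have the same strict sign pattern, so $\beta_s>0$. Differentiating the attention softmax shows that prompt $s$ contributes to $g$ the amounts
$$\beta_s(1-\alpha_s)\ \text{ at its entity},\qquad-\beta_s\alpha_s(x)\ \text{ at a background offset }x.\tag{9}$$
These have the claimed signs and sum to zero.

The negative gradient of the loss in $Y_B$ is $\sum_{s\ni B}\pi_s\alpha_sr_s$, which always has the required sign pattern. Integrating it proves the claim for $\lambda=0$. At a stationary point with $\lambda>0$, the claim follows from
$$\lambda Y_B=\sum_{s\ni B}\pi_s\alpha_sr_s.\tag{10}$$
∎

We record three consequences at a stationary point. First, if $q\ne0$, then (8) gives $k_a=\sigma_aG_a\|q\|\phi(\mu_a)/\lambda$. With $H_a=\|q\|^2G_a/\lambda>0$, this yields
$$S_a(x)=\sigma_aH_a\langle\phi(x),\phi(\mu_a)\rangle=\sigma_aH_a\sum_y\mu_a(y)K_q(x-y).\tag{11}$$
Second, each $g_a$ has a single sign, so expanding the squares gives
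$$\Phi(\theta)=b_0+\sum_{\text{gaps }y}b_y\cos(y\theta),\qquad b_y>0.\tag{12}$$
Third, choosing $c=1$ shows that $V_{\mu_a}(\theta_*)\le\varepsilon$. Hence
$$\Phi(\theta)=\sum_aG_a^2\big(1-V_{\mu_a}(\theta)\big),\qquad\Phi(\theta_*)\ge(1-\varepsilon)\sum_aG_a^2.\tag{13}$$

**Lemma B.3.** *For $\lambda>0$, gradient flow converges to a second-order point from almost every initialization. There is $\lambda_0>0$ such that every second-order point has $q\ne0$ when $\lambda<\lambda_0$.*

*Proof.* We use two published results. A bounded gradient-flow trajectory of a real-analytic function converges to a critical point (Łojasiewicz, 1984). For a $C^1$ self-map of Euclidean space with everywhere invertible differential, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2017, Theorem 2).

The function $J$ is analytic and coercive, so every trajectory converges. The time-one map of the flow has invertible differential, equal to $\exp(-\nabla^2J)$ at a critical point. The second result then proves the first claim.

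Now consider a stationary point with $q=0$. The keys vanish by (8), so attention is uniform and $1/L\le\alpha_s\le1/2$. The values are the unique minimizer $Y^\lambda$ of a strongly convex function. We have $\|Y^\lambda\|\to\infty$ as $\lambda\to0$. Otherwise the left side of (10) would tend to zero along a sequence, while the answer coordinate on the right stayed bounded away from zero.

Equation (10) also gives $\sum_s\beta_s=\lambda\|Y^\lambda\|^2/\sqrt D$. By (9), $\sum_fG_f\ge\frac12\sum_s\beta_s$. Since $\varepsilon\le1/4$, (13) and Cauchy–Schwarz give
$$\Phi(\theta_*)\ge\frac{3\lambda^2\|Y^\lambda\|^4}{16DF}.\tag{14}$$
For small $\lambda$ this exceeds $\lambda^2$. By Lemma B.1, the point is then not a second-order point. ∎

### B.2 Two Estimates for Padded Data

Let $u_s$ be the uniform measure on the padding offsets of prompt $s$. For $q\neq0$, put $\kappa=\max_s\|\phi(u_s)\|\le1$.

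**Lemma B.4.** *For $0\le\theta\le\pi$,*
$$V_{u_s}(\theta)\ge\tfrac16\min\{1,(L\theta/\pi)^2\}.$$
*Consequently, $1-K_q(y)\le120(1-\kappa^2)$ for $|y|\le2L$.*

*Proof.* Let $M\ge4L/5$ be the number of padding offsets.

Suppose $L\theta\le\pi$. We have $1-\cos z\ge2z^2/\pi^2$ for $|z|\le\pi$, and $M$ distinct integers have variance at least $(M^2-1)/12$. Therefore
$$V_{u_s}(\theta)=\frac1{M^2}\sum_{x,x'}\big(1-\cos((x-x')\theta)\big)\ge\frac{\theta^2(M^2-1)}{3\pi^2}\ge0.21\,(L\theta/\pi)^2.$$

Suppose $L\theta>\pi$, and put $z=\lceil\pi/(2\theta)\rceil$. Then $z\le\lceil L/2\rceil$ and $\cos(z\theta)\le0$. A window of length $L$ contains at least $L/3$ disjoint pairs $\{x,x+z\}$. Indeed, if $z\le L/2$, each residue class modulo $z$ has some number $v\ge2$ of elements and supplies $\lfloor v/2\rfloor\ge v/3$ pairs. If $z=(L+1)/2$, there are $(L-1)/2$ pairs.

Deleting the non-padding positions leaves at least $L/3-(L-M)\ge M/6$ pairs. For each pair and every $c\in\mathbb C$,
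$$|e^{ix\theta}-c|^2+|e^{i(x+z)\theta}-c|^2\ge1-\cos(z\theta)\ge1.$$
Thus $V_{u_s}(\theta)\ge1/6$.

Finally, for $|y|\le2L$,
$$1-\cos(y\theta)\le\min\{2,2L^2\theta^2\}\le12\pi^2V_{u_s}(\theta)\le120\,V_{u_s}(\theta).$$
Average this with the weights $w_j$, for a prompt that attains $\kappa$. ∎

**Lemma B.5.** *Under the supposition of Lemma B.2, $-\langle\phi(\mu_0),k_0\rangle\le\kappa\|k_0\|$.*

*Proof.* Let $\nu_s$ be the attention distribution of prompt $s$, conditioned on its padding offsets. By (9), $\mu_0$ is a convex combination of the $\nu_s$. The weight $\nu_s(x)$ increases with $S_0(x)$, so Chebyshev's sum inequality gives
$$\sum_x\nu_s(x)S_0(x)\ge\sum_xu_s(x)S_0(x).$$
Dividing by $\|q\|$, we obtain
$$-\langle\phi(\nu_s),k_0\rangle\le-\langle\phi(u_s),k_0\rangle\le\kappa\|k_0\|.$$
Now average over $s$. ∎

### B.3 Proof of Theorem 3.2

By Lemma B.3, it suffices to consider a second-order point with $q\ne0$. By Lemma B.1,
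$$\Phi(\theta_j)=\lambda^2\ge\Phi(\theta_*)\qquad\text{for every active }j.\tag{15}$$

**Part (a).** Nonresonance and (12) give $\Phi(\theta_j)<\Phi(\theta_*)$ for $j<m$. Only plane $m$ is active, and the keys lie in it by Lemma B.1. For $|y|\le2L$, we have $K_q(y)=\cos(y\theta_*)\ge1-2\varepsilon$.

**Part (c).** The word $v_i$ occurs at offsets $i$ and $i-\Delta$, and every other token occurs at one offset. The only gap is therefore $\Delta$. By (12) and (15), active planes satisfy $\cos(\Delta\theta_j)\ge\cos(\Delta\theta_*)>0$. The double-angle formula gives $K_q(2\Delta)\ge\cos(2\Delta\theta_*)>0$. For a right entity, (11) reads $S_B(x)=H_BK_q(x-\Delta)$, which proves the claim.

**Part (b): the padding carries a large gradient.** Put $\delta=F(F+1)\varepsilon=\eta/200\le1/400$. Let $f$ be a background token with the largest $G_f$. Lemma B.2 gives
$$\sum_aG_a^2\le FG_f^2+(FG_f)^2=F(F+1)G_f^2.$$
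By (13) and (15), every active plane satisfies
$$\sum_aG_a^2V_{\mu_a}(\theta_j)\le\delta G_f^2.\tag{16}$$
Averaging with the weights $w_j$ shows that $\|\phi(\mu_f)\|^2\ge1-\delta$.

We claim that $(1-\delta)G_f\le\frac54G_0$. This is clear if $f=0$. Otherwise, write
$$(1-\delta)G_f\le\sum_x\mu_f(x)\,G_f\langle\phi(x),\phi(\mu_f)\rangle .$$
The offsets with $G_f\langle\phi(x),\phi(\mu_f)\rangle\le G_0$ contribute at most $G_0$ in total. Each remaining offset $x$ contributes at most $|g_f(x)|$, and (11) gives
$$S_f(x)<-H_0\le S_0(x')\qquad\text{for all }x'.$$
Such an occurrence of $f$ receives less attention than every padding position in its prompt. The padding positions are at least four times as numerous. By (9), the remaining offsets contribute at most $G_0/4$, which proves the claim.

It follows that $G_f^2\le\frac53G_0^2$. Equation (16) now gives
$$V_{\mu_0}(\theta_j)\le\tfrac53\delta=\frac{\eta}{120}\qquad\text{for every active }j.\tag{17}$$

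**Part (b): the kernel is nearly constant.** Averaging (17) gives $\|\phi(\mu_0)\|^2\ge1-\eta/120$. The key $k_0$ is a negative multiple of $\phi(\mu_0)$, so Lemma B.5 gives $\kappa\ge\|\phi(\mu_0)\|$. Lemma B.4 then yields $K_q(y)\ge1-\eta$ for $|y|\le2L$.

**The score and correlation bounds.** In cases (a) and (b), equation (11) now gives
$$(1-\eta)H_a\le\sigma_aS_a(x)\le H_a\qquad(|x|\le L).\tag{18}$$
This proves (4). Since $\eta\le1/2$, it also gives $|S_{\rm rev}-S_{\rm fwd}|\le2\eta|S_{\rm fwd}|$, and hence
$$\operatorname{Var}(S_{\rm rev}-S_{\rm fwd})\le4\chi\eta^2\operatorname{Var}(S_{\rm fwd}).$$
In a Hilbert space, if $\|v'-v\|\le r\|v\|$ with $r<1$, then the cosine between $v$ and $v'$ is at least $\sqrt{1-r^2}\ge1-r^2$. Applying this to the centered scores proves (5).

Entities have positive scores and background tokens have negative scores. Suppose that each class has probability at least $p$. Cauchy–Schwarz, applied to the positive and negative parts separately, gives $(\mathbb ES_{\rm fwd})^2\le(1-p)\mathbb ES_{\rm fwd}^2$. Thus $\chi\le1/p$.

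**Part (b): only the slowest plane survives under (3).** Put $h=H_0/\sqrt D$. By (18), the scaled padding scores lie in $[-h,-(1-\eta)h]$, while the entity score is positive. Each padding position therefore receives attention at most $e^{-h/2}$.

Since $\|r_s\|\le\sqrt2$, equation (10) gives $\|Y_B\|\le\sqrt2/\lambda$ and $\sum_s\beta_s\le2/\lambda$. Thus $G_0\le2Le^{-h/2}/\lambda$. On the other hand, (15) gives
$$\lambda^2\le\sum_aG_a^2\le\tfrac53F(F+1)G_0^2\le4F^2G_0^2.$$
Together these yield $h\le2\log(4FL/\lambda^2)$. By (3), $e^{-\eta h}>\eta/5$.

The scaled padding scores vary by at most $\eta h$, so $\nu_s\ge e^{-\eta h}u_s$ pointwise. For $\pi/(2L)\le\theta\le\pi$, the variational formula for $V$ and Lemma B.4 give
$$V_{\mu_0}(\theta)\ge e^{-\eta h}\min_sV_{u_s}(\theta)\ge\frac{e^{-\eta h}}{24}>\frac\eta{120}.$$
By (17), no such plane is active.

If $\theta_*<\theta_j<\pi/(2L)$, then $\cos(y\theta_j)<\cos(y\theta_*)$ for every gap $y$, because $y<2L$. Padded data have a gap, so (12) and (15) exclude these planes too. ∎

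### B.4 Proofs of Proposition 3.1, Corollary 3.3 and the Numerical Values

**Proposition 3.1.** Each token $a$ has a single offset $x_a$. In the orthogonal coordinates $\tilde k_a=R(x_a)k_a$, the objective depends on the query and keys only through their norms and the products $q^\top\tilde k_a$. Both $J$ and the initial law are invariant when one orthogonal matrix acts on $q$ and all $\tilde k_a$.

The law of the limit is therefore invariant. By Lemma B.3 the limiting query is almost surely nonzero, so its direction is uniform on the sphere. Hence $\mathbb EK_q(y)=\operatorname{Tr}R(y)/D$. By (11), $S_{\rm rev}/S_{\rm fwd}=K_q(\Delta_1+\Delta_2)$. ∎

**Corollary 3.3.** Write $1/\alpha_s=\sum_ie^{-z_i}$, where $z_i\ge0$ is the scaled entity score minus the scaled score of token occurrence $i$. By (18), the corresponding differences in $s'$ satisfy $z_i'\ge(1-\eta)z_i$. Concavity gives
$$\frac1{\alpha_{s'}}\le\sum_ie^{-(1-\eta)z_i}\le L^\eta\alpha_s^{-(1-\eta)}\le\frac{L^\eta}{\alpha_s}.$$
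As a function of $\alpha\ge0$, the loss is nonnegative, convex and nonincreasing, with value $\log n$ at zero. Therefore
$$\ell_{s'}\le L^{-\eta}\ell_s+(1-L^{-\eta})\log n\le\ell_s+\eta\log L\,\log n.$$
Exchanging $s$ and $s'$ gives the other inequalities. ∎

**Numerical values.** For $D\ge64$ we have $\theta_*<1.34\cdot10^{-4}$, so $\cos(100\,\theta_*)>0.9999$.

For $D=256$ and $L\le40$, we have $\theta_*<1.08\cdot10^{-4}$ and $\varepsilon<1.87\cdot10^{-5}$. With $F=2$, part (b) has $\eta<0.023$. If $\lambda\ge10^{-20}$, the left side of (3) is below $4.6$ and the right side is above $5.3$. We may thus use $\eta=2\varepsilon<4\cdot10^{-5}$ and $\chi\le40$ in (5).

These data have $52$ equally weighted entities, and we may take $\lambda_0=10^{-4}$. By (14), it suffices to show $\|Y^\lambda\|^2>53$. If this failed, all output logits would have modulus below $1$, and each answer would have probability at most $e^2/52<1/2$. Equation (10) would then give $\|Y_B^\lambda\|\ge1/(2\cdot52\cdot40\,\lambda)>2$ for all $52$ entities, a contradiction.

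### B.5 Proof of Theorem 3.4

Normalize $\|q\|$ and the block traces to one. In an active plane, write $k_j=(X+iZ)q_j/|q_j|$. By (H), $X$ and $Z$ are uncorrelated, with variances $(1+\rho_j)/2$ and $(1-\rho_j)/2$ for some $\rho_j\in[0,1]$. This plane contributes
$$\sqrt{w_j}\,\big(X\cos(x\theta_j)-Z\sin(x\theta_j)\big)$$
to the score at offset $x$.

It therefore contributes $w_j(1+\rho_jc_jd_j)$ to the sum of the two variances, and $w_j(c_j+\rho_jd_j)$ to twice the covariance. Since $\rho_jd_j\ge-d_j^-$,
$$U_+:=\operatorname{Var}(S_{\rm fwd}+S_{\rm rev}\mid q)=\sum_jw_j(1+c_j)(1+\rho_jd_j)\ge1+K-N-C,$$
$$U_-:=\operatorname{Var}(S_{\rm fwd}-S_{\rm rev}\mid q)=\sum_jw_j(1-c_j)(1-\rho_jd_j)\le1-K+N-C.$$
Under either hypothesis, $|C|\le N<1$. It follows that
$$\frac{2\operatorname{Cov}(S_{\rm fwd},S_{\rm rev}\mid q)}{\operatorname{Var}(S_{\rm fwd}\mid q)+\operatorname{Var}(S_{\rm rev}\mid q)}=\frac{U_+-U_-}{U_++U_-}\ge\frac{K-N}{1-C}.$$
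If $K>N$, the covariance is positive, and the arithmetic–geometric mean inequality gives (6). If $\Delta_1=\Delta_2$, the variances are equal, so the left side is the correlation itself.

For the last claim, $d_j^-\le(1-d_j)/2$ gives $N\le\eta/2$. Hence $K>N$, and the bound is at least $(1-3\eta/2)/(1+\eta/2)\ge1-2\eta$. ∎

### B.6 Proof of Theorem 3.5

The flow exists for all time, because its displacement by time $t$ is at most $\sqrt{tJ(0)}$. Its query and key equations are
$$\dot q=\sum_{a,x}g_a(x)R(x)k_a,\qquad\dot k_a=\sum_xg_a(x)R(-x)q.$$
Put $X=\|q\|$ and $X_a=\|k_a\|$. The quantity $X^2-\sum_aX_a^2=\|q(0)\|^2$ is conserved. Lemma B.2 gives $\dot\tau=G_0=\sum_BG_B$, so $\sum_aG_a^2\le2G_0^2$.

Let $\kappa_0=\kappa(t)$ and $\kappa_B=1$. Lemma B.5 and Cauchy–Schwarz give, for almost every $t$,
$$\dot X\le\sum_a\kappa_aG_aX_a,\qquad\dot X_a\le\kappa_aG_aX.\tag{19}$$

**The clock.** By (19), $\dot X\le\sqrt2\,G_0X$, which is the stated lower bound on $\tau$. Suppose that $\tau$ were bounded. Then the query and keys would be bounded, so all $\alpha_s$ would stay in some interval $[c,1-c]$ with $c>0$. By (9),
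$$\dot\tau\ge c\sum_s\beta_s=\frac{c}{2\sqrt D}\frac{d}{dt}\|Y\|^2,$$
so $Y$ would be bounded too. But then each answer coordinate of $Y$ would increase at a rate bounded away from zero, a contradiction.

**An upper bound on growth.** Fix $T$ and solve backwards
$$\dot\xi=-\sum_aG_a\xi_a,\qquad\dot\xi_a=-G_a\xi,\qquad\xi(T)=1,\quad\xi_a(T)=0.$$
All coordinates are nonnegative, and
$$\xi^2=1+\sum_a\xi_a^2,\qquad\xi_0=\sum_B\xi_B\ge\tau(T)-\tau(t).$$
Thus $\xi^2\le1+2\xi_0^2$, and $\xi_0/\xi\ge1/\sqrt3$ whenever $\tau(t)\le\tau(T)-1$.

Let $W=\xi X+\sum_a\xi_aX_a$. Cauchy–Schwarz gives $W\le2\xi X$. By (19),
$$\dot W\le-(1-\kappa)G_0\xi_0X\le-(1-\kappa)G_0\frac{\xi_0}{2\xi}W.$$
Integrating, and bounding the last unit of $\tau$ trivially, we get
$$\int_0^T(1-\kappa)\,d\tau\le1+2\sqrt3\,\log\frac{\xi(0)\|q(0)\|}{\|q(T)\|}.\tag{20}$$

**A lower bound from the slowest plane.** For $z>0$, solve
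$$\dot P=z\sum_aG_aP_a,\qquad\dot P_a=zG_aP,\qquad P(0)=1,\quad P_a(0)=0,$$
and put $Q(z)=P(T)$. Expansion in iterated integrals shows that $Q$ is a power series with nonnegative coefficients and constant term $1$. For $z=1$, the pairing $\xi P+\sum_a\xi_aP_a$ is constant, so $Q(1)=\xi(0)$. Grönwall's inequality gives $Q(e)\le\exp(e\sqrt2\,\tau(T))\le\exp(4\tau(T))$.

Put $\zeta=L\theta_*$. The variables $q_m$ and $\sigma_ak_{a,m}$ solve the system with $z=1$, except that each $G_a$ is replaced by $\sigma_a\gamma_a(\theta_*)$ or its conjugate. This changes the coefficient by at most $\zeta G_a$. Comparing the iterated integrals term by term gives
$$\left|\frac{q_m(T)}{q_m(0)}-Q(1)\right|\le Q(1+\zeta)-Q(1).$$
The function $\log Q$ is convex in $\log z$, and $Q(1)\ge1$. Since $\zeta\tau(T)\le1/10$,
$$Q(1+\zeta)\le Q(1)\,Q(e)^{\log(1+\zeta)}\le Q(1)\,e^{4\zeta\tau(T)}\le\tfrac32Q(1).$$
Therefore $\|q(T)\|\ge|q_m(T)|\ge\frac12\xi(0)|q_m(0)|$.

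**Final estimate.** Substituting in (20) gives
$$\int_0^T(1-\kappa)\,d\tau\le1+2\sqrt3\log2+\sqrt3\log\frac1{w_m(0)}.$$
By Lemma B.4, $1-K_q(y)\le240(1-\kappa)$ for $|y|\le2L$. Both $240(1+2\sqrt3\log2)$ and $240\sqrt3$ are below $820$, which proves the theorem. ∎
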